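# WHEN DOES DIFFUSION OPTIMISTIC LEARNING COME TO REST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion optimistic learning (DOL) makes gradients small in nonconvex Polyak–Łojasiewicz (PL) min-max problems under any primitive left-stochastic combination policy. The PL condition allows a continuum of dual solutions, so small gradients do not tell us whether the iterates stop moving. For exact gradients, small constant step sizes and a nondegenerate primal objective, we prove that they come to rest on every problem if and only if the policy satisfies detailed balance. Under any other policy, the dual iterate can follow an arbitrary smooth flow along the solution set, even though the global risk is a fixed quadratic. We also find the worst-case speed of this motion, with its exact leading constant, for every policy.

***Index Terms*—** Minimax optimization, nonconvex-PL, diffusion strategy, detailed balance, convergence of iterates.

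## 1. INTRODUCTION

In adversarial training and generative modeling, the dual variable of a min-max problem is often an over-parameterized model with many equally good settings. The PL condition is a standard way to describe this situation. In the single-agent case, it supports convergence guarantees without concavity [1–3].

For the multi-agent case, Cai, Alghunaim and Sayed [4, 5] introduced DOL. Two features of their analysis are that it allows any primitive left-stochastic policy and that it covers the dual variable. Their guarantees, like the faster rates later obtained with bias correction [6], concern gradient norms. We ask how the two features interact: *for which policies does the dual variable itself stop moving?*

For strongly convex minimization, diffusion has an attracting fixed point under every such policy [7], and its bias has been expanded in the step size [8]. For nonconvex minimization with symmetric weights, decentralized gradient descent decreases a penalized risk [9], which leads to convergence of the iterates [10]. Gradient tracking achieves this over directed graphs by exchanging a second variable [11]. Asymmetric weights can destabilize primal-dual schemes [12], including exact diffusion, for which balanced policies were introduced in [13]. Slow motion along a solution manifold is known for SGD and local SGD, where gradient noise drives it [14, 15]. Lie brackets of gradient fields appear in sequential multi-task training [16].

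To our knowledge, the policies under which diffusion iterates settle have not been characterized, even for minimization. We establish the following:

i) Under a balanced policy, the steps of DOL are square-summable, and bounded trajectories converge when the risks are analytic (Theorem 1). This carries the conclusion of [10] to a min-max recursion whose penalized risk is not monotone.

ii) No larger class of policies has either property. Every unbalanced policy can reproduce any smooth flow (Theorem 2 and Corollary 1).

iii) The worst-case long-run speed is $\mu^2\|\Omega\|G_1G_2+O(\mu^3)$. Here $\mu$ is the step size, $\Omega$ measures imbalance, and $G_1,G_2$ measure gradient and Hessian disagreement (Theorem 3).

iv) For an unbalanced policy, step sizes of order $i^{-\tau}$ with $\tau<1$ restore convergence exactly when $\tau>1/2$ (Corollary 1).

Section 2 sets up the recursion, and Section 3 states and proves the results. Section 4 gives examples, including one with gradient noise, and Section 5 concludes.

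## 2. PROBLEM FORMULATION

A network of $K$ agents seeks to solve

$$\min_x\max_y\ J(x,y)=\sum_{k=1}^Kp_kJ_k(x,y).\tag{1}$$

The weights form the Perron vector of the combination matrix $A=[a_{\ell k}]$, so that $Ap=p$ and $\mathbb 1^\top p=1$. The primal objective is $P(x)=\max_yJ(x,y)$.

### 2.1. Diffusion Optimistic Learning

Write $z=(x,y)$, and let superscripts select components. For block vectors $Z=\mathrm{col}\{z_k\}$, norms and adjoints refer to the inner product $\langle Z,Z'\rangle=\sum_kp_kz_k^\top z_k'$. The centroid is $z_c=\sum_kp_kz_k$ and the deviation is $\tilde Z=Z-\mathbb 1\otimes z_c$. A vector is *centered* if its centroid is zero.

Let $W=A^\top$ act across agents, and let $S=\mathrm{diag}(-\gamma I,I)$ act on each agent's pair $(x,y)$. These two actions commute. With exact gradients, DOL is

$$Z_{i+1}=W\{Z_i+\mu_iS(2F_i-F_{i-1})\},\qquad F_i=\mathrm{col}\{\nabla J_k(z_{k,i})\},\tag{2}$$

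started from arbitrary $Z_0,Z_{-1}$. We take $\mu_i=\mu(i+1)^{-\tau}$ with $0\le\tau<1$. The constant step sizes of [4] correspond to $\tau=0$, with primal step $\gamma\mu$ and dual step $\mu$.

Put $D_i=Z_i-Z_{i-1}$, and let $d_i$ and $f_i$ be the centroids of $D_i$ and $F_i$. Then

$$d_{i+1}=\mu_iS(2f_i-f_{i-1}).\tag{3}$$

### 2.2. Balanced Policies

The policy is *balanced* if $p_ka_{\ell k}=p_\ell a_{k\ell}$ for all $k,\ell$. Equivalently, $W$ is self-adjoint. Define

$$\Gamma=\sum_{n\ge1}(W^n-\mathbb 1p^\top),\qquad\Omega=\tfrac12(\Gamma-\Gamma^*).\tag{4}$$

Both matrices annihilate $\mathbb 1$ and have centered range. On centered vectors, $I+\Gamma=(I-W)^{-1}$. Hence $A$ is balanced if and only if $\Omega=0$.

## 3. CONVERGENCE RESULTS

### 3.1. Assumptions

The first two assumptions are those of [4], apart from its noise model.

**Assumption 1.** *The matrix $A$ is left-stochastic and primitive.*

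Consequently, there are $\lambda\in(0,1)$ and a norm $|\cdot|$ on centered vectors such that $|W\tilde Z|\le\lambda|\tilde Z|$.

**Assumption 2.** *Each $\nabla J_k$ is $L$-Lipschitz and $\|\nabla J_k-\nabla J\|\le G$. The maximum defining $P$ is attained, $P^\star=\inf P>-\infty$, and $\|\nabla_yJ\|^2\ge2\nu(P-J)$ for some $\nu\in(0,L]$.*

We use two known consequences. The distance from $y$ to $\arg\max J(x,\cdot)$ is at most $\|\nabla_yJ(x,y)\|/\nu$ [1]. Also, $P$ has a Lipschitz gradient, equal to $\nabla_xJ(x,y')$ at any maximizer $y'$ [2, Lemma A.5]. With $\kappa=L/\nu$, they give

$$\|\nabla_xJ(x,y)-\nabla P(x)\|\le\kappa\|\nabla_yJ(x,y)\|.\tag{5}$$

**Assumption 3.** *Each $J_k$ has a Lipschitz Hessian. The function $P$ has finitely many stationary points and is twice differentiable, with invertible Hessian, at each of them. Moreover, $\liminf_{\|x\|\to\infty}\|\nabla P(x)\|>0$.*

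This allows a nonconvex $P$ but confines the flat directions to the dual variable. It implies that, when $\|\nabla P(x)\|$ is small, $x$ lies within $O(\|\nabla P(x)\|)$ of a stationary point. Section 4.3 shows that the condition on $P$ cannot simply be dropped.

**Conventions.** Assumptions 1–3 are in force, $\gamma\in(0,1/(4\kappa^2)]$ is fixed, and $\mu$ is sufficiently small. This threshold, the positive constants $c,C$, and the constants in $O(\cdot)$ depend only on the risks, $A$ and $\gamma$. The meaning of "large $i$" may also depend on $\mu$, $\tau$ and the initialization. A *warm start* means that $\tau=0$ and $Z_0=Z_{-1}=\mathbb 1\otimes(x,y)$, where $x$ minimizes $P$ and $y$ maximizes $J(x,\cdot)$.

Since $\mu_i-\mu_{i+1}=o(\mu_i^2)$ and $\sum\mu_i=\infty$, dividing by $\mu_{i+1}^2$ shows that, for $e_i\ge0$ and $C'\ge0$,

$$e_{i+1}\le(1-c\mu_i)e_i+C'\mu_i^3\quad\Longrightarrow\quad\limsup e_i/\mu_i^2\le C'/c.\tag{6}$$

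### 3.2. Main Results

We begin with three lemmas that hold for every policy.

**Lemma 1.** *For each trajectory there is a stationary point $x^\circ$ of $P$ such that, with $\mathcal M=\{x^\circ\}\times\arg\max J(x^\circ,\cdot)$,*

$$\|\tilde Z_i\|+\|f_i\|+\mathrm{dist}(z_{c,i},\mathcal M)\le C\mu_i,\qquad\|d_{i+1}\|\le C\mu_i^2\tag{7}$$

*for large $i$. After a warm start, (7) holds for all $i\ge0$.*

*Proof. Step 1: agreement.* Since $\|\tilde F_i\|\le G+L\|\tilde Z_i\|$, we have

$$|\tilde Z_{i+1}|\le\lambda|\tilde Z_i|+C\mu_i(1+|\tilde Z_i|+|\tilde Z_{i-1}|).\tag{8}$$

Thus $\|\tilde Z_i\|\le C\mu_i$ for large $i$.

*Step 2: descent.* We use the potential $V=(P-P^\star)+(P-J)\ge0$, of the type used in [3]. Its gradient is Lipschitz. By (5), $\|\nabla V\|\le C\|\nabla J\|$ and

$$\nabla V^\top S\nabla J\le-\gamma\|\nabla_xJ\|^2+2\gamma\kappa\|\nabla_xJ\|\|\nabla_yJ\|-\|\nabla_yJ\|^2\le-\tfrac\gamma2\|\nabla J\|^2.$$

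The shifted centroid $\zeta_i=z_{c,i}-\mu_iSf_{i-1}$ satisfies

$$\zeta_{i+1}=\zeta_i+(2\mu_i-\mu_{i+1})Sf_i,\qquad\|f_i-\nabla J(\zeta_i)\|\le C\mu_i+L\mu_i\|f_{i-1}\|.\tag{9}$$

Smoothness and Young's inequality therefore give

$$V(\zeta_{i+1})\le V(\zeta_i)-\tfrac{\gamma}{10}\mu_i\|f_i\|^2+C\mu_i^3(1+\|f_{i-1}\|^2).$$

Set $U_i=V(\zeta_i)+\frac\gamma{20}\mu_i\|f_{i-1}\|^2$ and $s_i^2=\|f_i\|^2+\|f_{i-1}\|^2$. Let $\mathcal C$ be the finite set of stationary values of $P-P^\star$. If $s_i$ is below a small constant, then (5), (9), the PL condition and Assumption 3 give $\mathrm{dist}(U_i,\mathcal C)\le C(s_i^2+\mu_i^2)$. Hence, whatever the size of $s_i$,

$$U_{i+1}\le U_i-c\mu_i\big(s_i^2+\min\{1,\mathrm{dist}(U_i,\mathcal C)\}\big)+C\mu_i^3.\tag{10}$$

*Step 3: a single level.* Surround each element of $\mathcal C$ by a band of radius $C_1\mu_i^2$. Choose $C_1$ so that, outside the bands, half of the decrease in (10) absorbs its last term. Then $U_i$ can increase only from inside a band, and only by $C\mu_i^3$.

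Some band is visited infinitely often. Otherwise $U_i$ would eventually decrease to a limit, which lies in $\mathcal C$ because $\sum\mu_i=\infty$. By (6) with $C'=0$, its distance to that limit would be $o(\mu_i^2)$, a contradiction.

Let $U^\circ$ be the center of such a band. The sequence cannot fall below this band, since it could never return. After a visit, it cannot exceed $U^\circ+C\mu^2$, so $U^\circ$ remains the nearest element of $\mathcal C$. Applying (6) to the positive part of $U_i-U^\circ$ gives $|U_i-U^\circ|\le C\mu_i^2$ for large $i$.

*Step 4: pointwise bounds.* Sum (10) over the $\lceil1/\mu_i\rceil$ indices $j$ preceding $i$. On this window $\mu_j\le2\mu_i$, so some $j$ has $s_j\le C\mu_i$. By (9), the quantity $t_j=\|\nabla J(\zeta_j)\|+L\mu_j\|f_{j-1}\|$ obeys

$$t_j\le C(s_j+\mu_j),\qquad\|f_j\|\le t_j+C\mu_j,\qquad t_{j+1}\le(1+3L\mu_j)t_j+C\mu_j^2.$$

Iterating to the end of the window gives $t_i\le C\mu_i$. This bounds $f_i$, $\nabla J(z_{c,i})$ and, through (3), $d_{i+1}$.

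It follows that $x_{c,i}$ is within $C\mu_i$ of a stationary point $x^\circ$. This point cannot change, because the steps are small. Finally, $\|\nabla_yJ(x^\circ,y_{c,i})\|\le C\mu_i$ bounds the distance to $\mathcal M$.

After a warm start, $\tilde Z_0=\tilde Z_{-1}=0$ and $U_0=t_0=0$. All estimates then hold from $i=0$, with $U^\circ=0$. □

Note that $\nabla J=0$ and $J=P(x^\circ)$ on $\mathcal M$. The next lemma identifies the force that remains there.

**Lemma 2.** *Let $b(z)=\sum_{k,\ell}p_k\Gamma_{k\ell}\nabla^2J_k(z)S\nabla J_\ell(z)$. For large $i$,*

$$\tilde Z_i=\mu_i\Gamma S\,\mathrm{col}\{\nabla J_k(z_{c,i})\}+O(\mu_i^2),\tag{11}$$

$$d_{i+1}=\mu_iS\nabla J(z_{c,i})+\mu_i^2Sb(z_{c,i})+O(\mu_i^3).\tag{12}$$

*After a warm start, (12) holds for all $i\ge0$ with remainder $O(\mu^3+\mu^2\lambda^i)$.*

*Proof.* The map $\Xi(z)=\mathrm{col}\{\nabla J_k(z)-\nabla J(z)\}$ is bounded and Lipschitz. Since $\Gamma\mathbb 1=0$, so is $b$. Lemma 1 gives $2\tilde F_i-\tilde F_{i-1}=\Xi(z_{c,i})+O(\mu_i)$.

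Because $W(I+\Gamma)\Xi=\Gamma\Xi$, the centered vector $T_i=\tilde Z_i-\mu_i\Gamma S\Xi(z_{c,i})$ satisfies $T_{i+1}=WT_i+O(\mu_i^2)$. This proves (11).

Expanding each $\nabla J_k$ about $z_{c,i}$ now gives

$$f_i=\nabla J(z_{c,i})+\mu_ib(z_{c,i})+O(\mu_i^2).$$

By (7), the same expression represents $f_{i-1}$, so (3) yields (12). After a warm start, $T_0=O(\mu)$, which produces the extra term. □

**Lemma 3.** *Let $\tau=0$ and $\delta_i^2=\|D_i\|^2+\|D_{i-1}\|^2+\|D_{i-2}\|^2$. For large $n$ and all $n'\ge n$, put $E=\sum_{i=n}^{n'}\|D_i\|^2$. Then*

$$\sum_{i=n}^{n'}\|\tilde D_i\|^2\le C\mu^2E+B,\qquad\sum_{i=n}^{n'}\|d_i^x\|^2\le C\mu E+B,\tag{13}$$

*where $B=C_\mu(\delta_n^2+\delta_{n'+1}^2)$ and $C_\mu$ may depend on $\mu$.*

*Proof.* Differencing (2) gives $D_{i+1}=WD_i+O(\mu(\|D_i\|+\|D_{i-1}\|))$. Hence $|\tilde D_{i+1}|^2\le\lambda|\tilde D_i|^2+C\mu^2\delta_i^2$, and summation proves the first bound.

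Let $H_i=\nabla^2J(z_{c,i})$ and $\eta_i=H_id_i$. All local iterates at times $i-2,i-1,i$ lie within $C\mu$ of $z_{c,i}$. Therefore

$$f_j-f_{j-1}=H_id_j+O(\|\tilde D_j\|+\mu\|D_j\|),\qquad j=i-1,i.$$

Since $d_{i-1}=d_i+O(\mu\delta_i)$, differencing (3) gives

$$d_{i+1}=d_i+\mu S\eta_i+\mu\,O(\|\tilde D_i\|+\|\tilde D_{i-1}\|+\mu\delta_i).\tag{14}$$

Let $\Sigma=\nabla^2P(x^\circ)$, and let $z^\circ$ be a point of $\mathcal M$ nearest to $z_{c,i}$. Apply (5) at $z^\circ+td_i$, divide by $t$, and let $t\downarrow0$. Since $H_i=\nabla^2J(z^\circ)+O(\mu)$, we obtain

$$\|\eta_i^x-\Sigma d_i^x\|\le\kappa\|\eta_i^y\|+C\mu\|d_i\|.\tag{15}$$

Now consider $q_i=2(d_i^x)^\top\Sigma d_i^x-d_i^\top H_id_i$. By (14) and $H_{i+1}-H_i=O(\mu^2)$,

$$\begin{aligned}q_{i+1}-q_i={}&2\mu\big[\gamma\|\eta_i^x-\Sigma d_i^x\|^2-\gamma\|\Sigma d_i^x\|^2-\|\eta_i^y\|^2\big]\\&+O(\|\tilde D_i\|^2+\|\tilde D_{i-1}\|^2+\mu^2\delta_i^2).\end{aligned}$$

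By (15), the choice of $\gamma$ and the invertibility of $\Sigma$, the bracket is at most $-c\|d_i^x\|^2+C\mu^2\|d_i\|^2$. Sum over $i$, use $|q_i|\le C\delta_i^2$ and the first bound, and divide by $\mu$. □

**Theorem 1 (balanced policies).** *If $A$ is balanced and $\tau=0$, then every trajectory satisfies*

$$\sum_i\|Z_{i+1}-Z_i\|^2<\infty.$$

*If the local risks are also real-analytic, every trajectory with a cluster point converges and has finite length.*

*When $x$ is frozen at a common value, as in the second phase of [4, Theorem 2], both conclusions hold without Assumption 3.*

*Proof.* For $i\ge1$, $Z_i$ lies in the range of the self-adjoint operator $W$. Let $\Pi$ be the orthogonal projector onto that range and $W^+$ the inverse of $W$ on it. On the range, define the following analogue of the penalized risk in [9, 10]:

$$\Phi(Z)=\mu\sum_kp_kJ_k(z_k)-\tfrac12\langle Z,S^{-1}(W^+-I)Z\rangle.$$

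The quadratic term depends only on $\tilde Z$. By Lemma 1, both $\Phi(Z_i)$ and $\delta_i$ are bounded. Multiplying (2) by $S^{-1}W^+$ gives

$$\nabla\Phi(Z_{i-1})=S^{-1}W^+D_i-\mu\Pi(F_{i-1}-F_{i-2}).\tag{16}$$

Expanding the quadratic term exactly and the risks to first order, we find

$$\begin{aligned}\Phi(Z_i)-\Phi(Z_{i-1})&=\tfrac12\langle D_i,S^{-1}(W^++I)D_i\rangle+O(\mu\delta_i^2)\\&=\|D_i\|^2+O(\|d_i^x\|^2+\|\tilde D_i\|^2+\mu\delta_i^2).\end{aligned}\tag{17}$$

The second line holds because the centroid contributes $\|d_i^y\|^2-\|d_i^x\|^2/\gamma$ to the quadratic form.

The increments (17) need not be positive. However, Lemma 3 absorbs their errors after summation:

$$\tfrac12\sum_{i=n}^{n'}\|D_i\|^2\le\Phi(Z_{n'})-\Phi(Z_{n-1})+C_\mu(\delta_n^2+\delta_{n'+1}^2).$$

The right side is bounded, which proves square-summability. By (17), $\Phi(Z_i)$ has a limit $\Phi_\infty$. Writing $E_n=\sum_{i\ge n}\|D_i\|^2$ and letting $n'\to\infty$, we get

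$$E_{n-2}\le2|\Phi(Z_{n-1})-\Phi_\infty|+C_\mu\delta_n^2.\tag{18}$$

Suppose now that the risks are analytic and $\bar Z$ is a cluster point. In the rest of this proof, constants may depend on $\mu$ and $\bar Z$. The Łojasiewicz inequality (see [17]) provides $\theta\in[\frac12,1)$ and a ball around $\bar Z$ on which $|\Phi-\Phi_\infty|^\theta\le C\|\nabla\Phi\|$.

If $Z_{n-1}$ lies in this ball and $\delta_n\le1$, then (16) and (18) give $E_{n-2}^\theta\le C\delta_n$. Since $\delta_n^2=E_{n-2}-E_{n+1}$, concavity of $t^{1-\theta}$ yields

$$\delta_n\le C\big(E_{n-2}^{1-\theta}-E_{n+1}^{1-\theta}\big).$$

Choose a large $n$ with $Z_{n-1}$ close to $\bar Z$. These bounds telescope, so the trajectory never leaves the ball and has finite length.

When $x$ is frozen, Lemma 1 holds with $\mathcal C=\{0\}$ and only the first bound in (13) is needed. Neither uses Assumption 3. □

**Theorem 2 (unbalanced policies).** *Let $A$ be unbalanced, and let $v:\mathbb R^m\to\mathbb R^m$ be a $C^3$ field that is bounded together with its derivatives up to order three. There are $\beta>0$ and local risks, with $x\in\mathbb R$ and $y=(u,w)\in\mathbb R^m\times\mathbb R^{4m}$, such that:*

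*(a) Assumptions 2 and 3 hold, and $J=\frac12x^2-\frac12\|w\|^2$. Each $-J_k$ is itself PL in $y$. The bound $G$ can be made arbitrarily small, and the risks are analytic if $v$ is.*

*(b) Let $u(\cdot)$ solve $\dot u=v(u)$ with $u(0)=u_0$. After a warm start at $(0,u_0,0)$, for every $t>0$ and every agent $k$,*

$$\max_{0\le i\le t/(\beta\mu^2)}\|u_{k,i}-u(\beta\mu^2i)\|\le C_t\,\mu.$$

*Proof.* Rescaling $v$ only changes $\beta$, so assume $|v_j|\le\frac12$ for each component. Let $h(u)\in\mathbb R^{4m}$ consist of the planar blocks

$$\sqrt{1+v_j(u)}\,(\cos u_j,\sin u_j),\qquad\sqrt{1-v_j(u)}\,(\cos u_j,-\sin u_j),\qquad j=1,\dots,m.$$

Let $\Theta$ rotate every block by $\pi/2$, and let $\partial h$ be the Jacobian of $h$. A block with radius $r$ and angle $\vartheta$ contributes $r^2\nabla\vartheta$ to $(\partial h)^\top\Theta h$. Hence

$$\|h\|^2=2m,\qquad(\partial h)^\top h=0,\qquad(\partial h)^\top\Theta h=2v.\tag{19}$$

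Since $\Omega\ne0$, there are centered $\alpha,\alpha'\in\mathbb R^K$, as small as we like, with $\langle\alpha,\Omega\alpha'\rangle>0$. Let $\varphi(w)=w/\sqrt{1+\|w\|^2}$ and define

$$J_k=\tfrac12x^2-\tfrac12\|w\|^2+\varphi(w)^\top g_k(u),\qquad g_k=\alpha_kh+\alpha_k'\Theta h.\tag{20}$$

The last term of $J_k$ averages to zero over the agents and has bounded derivatives up to order three. Thus Assumptions 2 and 3 hold, with $\nu=1$ and $P=x^2/2$.

For small $\alpha,\alpha'$, the bound $G$ is small and $J_k$ is $\frac12$-strongly concave in $w$. By rotational symmetry, its maximum over $w$ depends on $u$ only through $\|g_k(u)\|$, which is constant. Hence $-J_k$ is $\frac12$-PL in $(u,w)$. This proves (a).

At $(0,u,0)$ we have $\nabla J_\ell=(0,0,g_\ell)$. By (19), the $u$-component of $b$ there is

$$b^u=\sum_{k,\ell}p_k\Gamma_{k\ell}(\partial g_k)^\top g_\ell=2\langle\alpha,\Omega\alpha'\rangle(\partial h)^\top\Theta h=\beta v,\tag{21}$$

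where $\beta=4\langle\alpha,\Omega\alpha'\rangle$. Since $\nabla_uJ=0$ and $b$ is Lipschitz, Lemmas 1 and 2 give

$$u_{c,i+1}=u_{c,i}+\beta\mu^2v(u_{c,i})+O(\mu^3+\mu^2\lambda^i),\qquad i\ge0.\tag{22}$$

This is Euler's method for $v$, with errors summing to $O((1+t)\mu)$ over the stated horizon. The discrete Gronwall inequality and $\|\tilde Z_i\|\le C\mu$ prove (b). □

With the choice $\mu\propto T^{-1/2}$ made in [4], a run of $T$ iterations follows the flow for a time that does not shrink as $T$ grows. The global gradient stays $O(\mu)$ throughout, in agreement with the guarantees of [4].

To quantify the motion in general, define the disagreement at stationary points of $J$ by

$$G_1^2=\sup_{\nabla J(z)=0}\sum_kp_k\|\nabla J_k(z)\|^2,\qquad G_2^2=\sup_{\substack{\nabla J(z)=0\\\|e\|=1}}\sum_kp_k\|(\nabla^2J_k(z)-\nabla^2J(z))e\|^2.$$

**Theorem 3 (exact worst-case speed).** *For $\tau=0$, every trajectory satisfies*

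$$\limsup_{T\to\infty}\Big(\frac1T\sum_{i=1}^T\|Z_i-Z_{i-1}\|^2\Big)^{1/2}\le\mu^2\|\Omega\|G_1G_2+O(\mu^3).\tag{23}$$

*For every unbalanced $A$ and all prescribed $G_1,G_2>0$, there is an analytic problem that attains this bound. On it, from every initialization, one dual coordinate $u$ obeys*

$$u_{c,i+1}-u_{c,i}=\mu_i^2\|\Omega\|G_1G_2+O(\mu_i^3)\tag{24}$$

*for large $i$ and any $\tau\in[0,1)$.*

*Proof.* Splitting $\Gamma$ into its self-adjoint and skew-adjoint parts gives $b=\nabla R+\chi$, where

$$R=\tfrac12\sum_{k,\ell}p_k\Gamma_{k\ell}\nabla J_k^\top S\nabla J_\ell,\qquad\chi=\sum_{k,\ell}p_k\Omega_{k\ell}\nabla^2J_kS\nabla J_\ell.$$

Since $p_k\Omega_{k\ell}$ is antisymmetric, $S\chi$ is a combination of Lie brackets of the fields $S\nabla J_k$.

In both sums, we may subtract the global gradient or Hessian from each local one. Thus $R$ is bounded, and $\nabla R$ and $\chi$ are Lipschitz. By Cauchy–Schwarz, $\|\chi\|\le\|\Omega\|G_1G_2$ on $\mathcal M$.

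Let $J_\mu=J+\mu R$ and $\Lambda=\mu^2\|\Omega\|G_1G_2+C\mu^3$. By (7) and (12),

$$\|\mu\nabla J_\mu(z_{c,i-1})-S^{-1}d_i\|\le\Lambda.$$

Smoothness of $J_\mu$ then gives

$$\mu[J_\mu(z_{c,i})-J_\mu(z_{c,i-1})]\ge(1-C\mu)\|d_i\|^2-C\|d_i^x\|^2-\Lambda\|d_i\|.$$

The sequence $J_\mu(z_{c,i})$ is bounded. Sum up to $T$ and apply Lemma 3. With $E=\sum_{i\le T}\|D_i\|^2$, we get $(1-C\mu)E\le\Lambda\sqrt{TE}+B'$, where $B'$ does not depend on $T$. This proves (23).

For sharpness, use (20) with scalar $u$, $w\in\mathbb R^2$ and

$$h(u)=(\cos\omega u,\sin\omega u),\qquad\omega=G_2/G_1.$$

Let $\alpha'$ be a top singular vector of $\Omega$ with norm $G_1/\sqrt2$, and let $\alpha=\Omega\alpha'/\|\Omega\|$. Both vectors are centered and have the same norm.

The stationary set of $J$ is $\{x=0,w=0\}$. There $\sum_kp_k\|g_k\|^2=G_1^2$. The only nonzero blocks of $\nabla^2J_k-\nabla^2J$ are $\partial g_k$ and its transpose, and $\sum_kp_k\|\partial g_k\|^2=G_2^2$. The problem therefore has the prescribed constants.

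The computation in (21) gives $b^u=2\omega\langle\alpha,\Omega\alpha'\rangle=\|\Omega\|G_1G_2$. Lemmas 1 and 2 now yield (24). □

**Corollary 1.** *For small constant step sizes, the following are equivalent:*

*(i) $A$ is balanced.*

*(ii) On every problem, every trajectory satisfies $Z_{i+1}-Z_i\to0$.*

*(iii) On every analytic problem, every bounded trajectory converges.*

*Moreover, if $A$ is unbalanced and $0\le\tau<1$, the iterates converge on every problem if and only if $\tau>1/2$.*

*Proof.* Theorem 1 shows that (i) implies (ii) and (iii). If (i) fails, then (24) contradicts (ii).

To contradict (iii), apply Theorem 2 to the analytic planar field

$$v(u)=\frac{(1-\|u\|^2)u+(-u_2,u_1)}{4(1+\|u\|^2)^{3/2}},$$

with a warm start at $\|u_0\|=1$. During the first $O(\log(1/\mu))$ steps, $u_c$ moves by $O(\mu^2\log(1/\mu))$. Afterwards, the remainder in (22) is $O(\mu^3)$.

The radius $\|u_c\|$ then increases whenever it lies in $[\frac12,\frac34]$ and decreases whenever it lies in $[\frac32,2]$. So $u_c$ stays in the annulus $\frac12\le\|u\|\le2$, where its polar angle advances by at least $c\mu^2$ per step. By (7), the whole trajectory is bounded, and it does not converge.

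Finally, if $\tau>1/2$, then (7) gives $\sum\|d_i\|<\infty$ and $\tilde Z_i\to0$. If $\tau\le1/2$, then (24) gives $u_{c,i}\to\infty$. □

## 4. EXAMPLES

### 4.1. Common Policies

The averaging and Metropolis rules on undirected graphs are balanced [13]. A policy that gives positive weight to even one one-way link is not.

Double stochasticity does not prevent the drift. Consider a directed ring of $K\ge3$ agents, each averaging equally with its predecessor. The matrix $W$ is normal, and its eigenvalues on centered vectors are $(1+e^{2\pi\mathrm ij/K})/2$ for $1\le j<K$. The corresponding eigenvalues of $\Gamma$ are $\mathrm i\cot(\pi j/K)$. Hence $\Gamma=\Omega$, and the leading term of the worst-case speed is

$$\mu^2G_1G_2\cot(\pi/K),$$

which grows linearly with the size of the network.

### 4.2. Gradient Noise

The stochastic algorithm of [4] adds to $2F_i-F_{i-1}$ a term $N_i$ with zero mean given the past and $\mathbb E\|N_i\|^2\le\sigma^2$. This does not remove the drift. Constants below may depend on $\sigma$.

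**Proposition 1.** *On the extremal problem of Theorem 3, after a warm start and for large $i$,*

$$\mathbb E[u_{c,i+1}-u_{c,i}]=\mu^2\|\Omega\|G_1G_2+O(\mu^{5/2}).$$

*Proof.* Write $\|\cdot\|_2$ for the root-mean-square norm. Inequality (8) holds in root mean square, so $\|\tilde Z_i\|_2\le C\mu$. Also $\|u_{c,i+1}-u_{c,i}\|_2\le C\mu$, because $\nabla_uJ_k$ is bounded.

Since $f_i^w=-w_{c,i}+O(\|\tilde Z_i\|)$, the moments $e_i=\|w_{c,i}\|_2^2$ satisfy

$$e_{i+1}\le(1-\mu)e_i+C\mu^3(1+e_{i-1}+e_{i-2})+\sigma^2\mu^2,$$

with $e_j=0$ for $j\le0$. By induction, $e_i\le C\mu$.

Let $g=\mathrm{col}\{g_k\}$. Then $\tilde F_j^w=g(u_{c,j})+O(\|\tilde Z_j\|+\|w_{c,j}\|)$. Unrolling the recursion gives, in root mean square and for large $i$,

$$\tilde Z_i^w=\mu\Gamma g(u_{c,i})+\mu\sum_{j<i}W^{i-j}\tilde N_j^w+O(\mu^{3/2}).$$

Expanding about the centroid gives

$$f_i^u=\langle\partial g(u_{c,i}),\tilde Z_i^w\rangle+O(\|\tilde Z_i\|\|w_{c,i}\|+\|\tilde Z_i\|^2).$$

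When taking the mean of the $j$th noise term, we may subtract $\partial g(u_{c,j})$ from $\partial g(u_{c,i})$. The noise terms therefore contribute $O(\mu^2\sum_{j<i}(i-j)\lambda^{i-j})=O(\mu^2)$. Since $\langle\partial g,\Gamma g\rangle=\|\Omega\|G_1G_2$, we obtain $\mathbb Ef_i^u=\mu\|\Omega\|G_1G_2+O(\mu^{3/2})$. The claim follows from the centroid recursion. □

### 4.3. A Degenerate Primal Objective

Without the condition on $P$ in Assumption 3, every balanced policy other than exact averaging can fail. If $A\ne p\mathbb 1^\top$ is balanced, choose a small centered $\alpha$ with $\langle\alpha,\Gamma\alpha\rangle\ne0$. For scalars $x,u,w$ and $\gamma\le1/16$, let

$$J_k=-\tfrac12w^2+\alpha_k\big(1+\sin(x+\sqrt\gamma\,u)\big)\varphi(w).$$

Assumption 2 holds, with $P\equiv0$.

Start all agents at zero. The primal and dual updates cancel in $x_k+\sqrt\gamma\,u_k$, which therefore stays zero. Thus $w$ follows DOL for the purely dual risks $-\frac12w^2+\alpha_k\varphi(w)$, to which (7) and (11) apply. For large $i$, they give

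$$f_i^u=\sqrt\gamma\sum_kp_k\alpha_k\varphi(w_{k,i})=\sqrt\gamma\,\mu\langle\alpha,\Gamma\alpha\rangle+O(\mu^2).$$

The speed of $u_c$ stays bounded away from zero.

## 5. CONCLUSION

For nonconvex-PL problems with a nondegenerate primal objective, detailed balance is exactly the condition under which exact-gradient DOL with a small constant step always comes to rest. Every other policy admits perpetual motion along the dual solution set. That motion can follow any smooth flow, and its worst-case speed is set by the skew-adjoint matrix $\Omega$. We have not determined whether bounded trajectories converge under balanced policies when the step size decays with exponent $0<\tau\le1/2$.
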